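# How many cross-set additive constants make a dissimilarity Euclidean?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial additive constant procedure of Bénasséni uses one modification of a dissimilarity for each negative eigenvalue of its doubly centred matrix. Qi and Xiu later gave a semi-definite programming scheme for successive modifications. This paper asks how many modifications of the cross-set type are needed when the index sets are chosen optimally. Suppose that there are $n$ objects and $m$ negative eigenvalues. Let $\kappa$ be the modulus of the most negative eigenvalue divided by the smallest non-negative eigenvalue on the centred subspace. We prove that exactly $m$ constants suffice, for every $m$, if $\kappa\le(\log n)^{-C}$ with $C$ an absolute constant. For large $n$ this can fail at $\kappa=5/\ln n$. For $1\le\kappa<\infty$ and $1\le m\le n-3$, we determine the worst-case number up to an absolute factor. When $\kappa\ge1$ is fixed and $n\ge4m$, its order is $m\log(n/m)/\log\log(n/m)$. The first result rests on a fact of independent interest: every subspace of $\mathbb R^n$ makes principal angles of cosine at least $(\log n)^{-C}$ with some subspace of the same dimension spanned by zero–one vectors.

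**Keywords:** partial additive constant; multidimensional scaling; cross-set perturbation; principal angles; subset sums

**AMS Subject Classification:** 15A60; 51K05; 90C22; 91C15

## 1. Introduction

Let $D=(d_{ij})$ be a dissimilarity on $n\ge3$ objects, that is, a symmetric matrix with zero diagonal and positive entries elsewhere. Write $e$ for the all-ones vector, $H:=I-ee^{\mathrm T}/n$, and

$$B:=-\tfrac12H(D\circ D)H,$$

where $\circ$ is the entrywise product. By [1,2], $D$ is Euclidean precisely when $B\succeq0$. If it is not, one can add a constant to all squared dissimilarities [3] or to all dissimilarities [4].

Bénasséni [5] proposed to add a constant to selected squared dissimilarities only. In a *cross-set perturbation*, the selected pairs are those separated by a set $\mathcal I$ of objects. If $e_{\mathcal I}$ is the indicator vector of $\mathcal I$, adding $c$ to these pairs replaces $B$ by $B+cA_{\mathcal I}$, where

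$$A_{\mathcal I}:=He_{\mathcal I}e_{\mathcal I}^{\mathrm T}H.$$

This matrix has rank at most one, so the perturbation removes at most one negative eigenvalue. As described in [6, Section 1], Bénasséni's procedure works under separation assumptions on the spectrum and treats $m$ negative eigenvalues by $m$ modifications. Qi and Xiu [6, Algorithm 4.3] compute the constants by quadratic semi-definite programming and repeat with new index sets until the matrix is positive semi-definite. The sets are found by trial and error.

This raises the question of how many sets are really needed. Define

$$\nu(D):=\min\Big\{k:\ B+\sum_{t=1}^kc_tA_{\mathcal I_t}\succeq0\ \text{ for some sets }\mathcal I_t\text{ and reals }c_t\Big\}.\tag{1}$$

Any scheme restricted to cross-set perturbations needs at least $\nu(D)$ runs. For the within-set perturbations of [5,6] the question is trivial, since they include the classical additive constant.

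Suppose that $B$ has $m\ge1$ negative eigenvalues, so that $\nu(D)\ge m$. Let $\lambda_+$ be the smallest non-negative eigenvalue of $B$ on $e^\perp$, and put

$$\kappa(D):=|\lambda_{\min}(B)|/\lambda_+\in(0,\infty].$$

Our first contribution is that one constant per negative eigenvalue is enough under a condition that does not involve $m$ or the eigenvectors. There is an absolute constant $C_0$ such that

$$\kappa(D)\le(\log n)^{-C_0}\quad\Longrightarrow\quad\nu(D)=m\tag{2}$$

(Theorem 3.10). Here and below, $\log$ has base two. For large $n$, the threshold cannot be raised to $5/\ln n$ (Proposition 5.1).

Our second contribution concerns larger ratios. Let $\nu(n,m,\kappa)$ be the maximum of $\nu(D)$ over dissimilarities on $n$ objects with exactly $m$ negative eigenvalues and $\kappa(D)\le\kappa$. For $1\le m\le n-3$ and $1\le\kappa<\infty$, Theorem 5.4 states that

$$\nu(n,m,\kappa)\asymp\min\Big\{n,\ \frac{m(a+b)}{\log(2+a/b)}\Big\},\qquad a:=\log\frac nm,\quad b:=\log(1+\kappa),\tag{3}$$

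where $\asymp$ means equality up to absolute factors. All our lower bounds are attained by metrics. If $\kappa$ is unrestricted, a single negative eigenvalue may require $n-3$ constants (Proposition 5.2).

Both results come down to approximating a subspace by the span of zero–one vectors, and two lines of earlier work are closest. First, every vector has cosine of order at least $(\log n)^{-1/2}$, in absolute value, with some zero–one vector. This fact and its sharpness appear in work on the converse of the expander mixing lemma [7–9]. Theorem 3.9 extends it to subspaces of every dimension, at the cost of a larger power of the logarithm. Second, if only coordinate vectors are allowed, one obtains the submatrix selection problem of Goreinov, Tyrtyshnikov and Zamarashkin [10]. Maximal volume gives cosines at least $(m(n-m)+1)^{-1/2}$. The conjectured bound $n^{-1/2}$, proved for $m=2$ in [11], would be best possible. General zero–one vectors thus replace a polynomial loss by a polylogarithmic one without using additional vectors.

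The iterated logarithm in (3) comes from subset sums. We adapt the coin-weighing construction of Lindström [12] and Cantor and Mills [13], in the Fourier form used by Bshouty [14]. Related phenomena are Goemans' $O(k\log k)$ bound on the length of a geometrically decreasing sequence of subset sums of $k$ numbers (see [15]) and the ill-conditioned matrices of Alon and Vũ [16]. Recent work on Euclidean repair [17,18] counts modified entries, which is a different measure from (1).

Section 2 reduces the problem to angles and lists the known tools. Section 3 proves (2), and Section 4 proves the upper bound in (3). The worst-case examples are in Section 5, and Section 6 records what remains open.

## 2. Preliminaries

The letter $C$ denotes absolute constants that may change from line to line. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. We write $P_X$ for the orthogonal projection onto a subspace $X$, and $\mathbb R^G$ for the vectors supported on a set $G$. The *leverages* of $X$ are

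$$\ell_i(X):=(P_X)_{ii}=\max\{x_i^2:\ x\in X,\ \|x\|\le1\}.$$

They sum to $\dim X$ and do not increase on passing to a subspace. A subspace is *binary* if it is spanned by zero–one vectors. Finally,

$$\operatorname{gap}(U,\mathcal V):=\max_{u\in U,\ \|u\|=1}\operatorname{dist}(u,\mathcal V)=\|P_UP_{\mathcal V^\perp}\|.$$

**Lemma 2.1.** *Let $U$ be the negative eigenspace of $B$, let $\kappa(D)\le\kappa<\infty$, and put $\varepsilon:=(1+\kappa)^{-1/2}$. Let $\mathcal V$ be the span of $e_{\mathcal I_1},\dots,e_{\mathcal I_k}$.*

*(i) If $\operatorname{gap}(U,\mathcal V)<\varepsilon$, then $B+c\sum_tA_{\mathcal I_t}\succeq0$ for all large $c$.*

*(ii) Let $W$ be a subspace with $U\subseteq W\subseteq e^\perp$ on which $x^{\mathrm T}Bx=\|x\|^2-(1+\kappa)\|P_Ux\|^2$. If $B+\sum_tc_tA_{\mathcal I_t}\succeq0$ for some reals $c_t$, then $\operatorname{gap}(U,P_W\mathcal V)\le\varepsilon$.*

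*Proof.* (i) On $e^\perp$ we have $x^{\mathrm T}Bx\ge\lambda_+(\|x\|^2-(1+\kappa)\|P_Ux\|^2)$. Hence $B$ is positive definite on $e^\perp\cap\mathcal V^\perp$. This is the null space in $e^\perp$ of the positive semi-definite matrix $\sum_tA_{\mathcal I_t}$, so the claim follows by compactness of the unit sphere.

(ii) The orthogonal complement of $P_W\mathcal V$ in $W$ is $W\cap\mathcal V^\perp$. On it $x^{\mathrm T}Bx\ge0$, that is, $\|P_Ux\|\le\varepsilon\|x\|$. ∎

Taking all singletons in (i) gives $\nu(D)\le n$. We shall use the following published results.

**Lemma 2.2.** *Let $\Xi$ be an $N\times d$ matrix with independent centred entries of modulus at most $2$, and let $M$ be a fixed matrix with $N$ columns.*

*(i) (Chevet's inequality, [19, Section 8.7]) $\mathbb E\|M\Xi\|\le C(\|M\|_F+\sqrt d\,\|M\|)$.*

*(ii) ([20, Theorem 2.1], applied to $\Xi g$) If the entries have variance one and $\|g\|=1$, then*

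$$\mathbb P\big(\big|\|M\Xi g\|-\|M\|_F\big|>t\big)\le2\exp\big(-t^2/(C\|M\|^2)\big).$$

**Lemma 2.3** (matrix Chernoff bound [21]). *Let $S$ be a sum of independent positive semi-definite $m\times m$ matrices of norm at most one, with $\mathbb ES\succeq\mu I$. Then $\mathbb P(\lambda_{\min}(S)\le\mu/2)\le m\exp(-\mu/8)$.*

**Lemma 2.4** (Kashin [22]; see [23] for its use in quantization). *There is a $2m\times m$ matrix $\Gamma$ with $\|\Gamma\|\le1$ such that every row vector $o\in\mathbb R^m$ equals $f\Gamma$ for some $f$ with $\|f\|_\infty\le C\|o\|/\sqrt m$.*

**Lemma 2.5.** *If $V$ is an $N\times k$ matrix of rank $k$ and $4k\le N$, then some submatrix $V'$ of $4k$ rows satisfies $\|Vg\|\le2\sqrt{N/k}\,\|V'g\|$ for all $g$.*

Lemma 2.5 is the dual set spectral sparsification lemma of [24], with the coordinate vectors as the second set. That lemma gives at most $4k$ non-zero weights $0\le s_i\le(1+\sqrt{N/(4k)})^2\le N/k$ with $\sum_is_i(Vg)_i^2\ge\|Vg\|^2/4$.

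## 3. One constant per negative eigenvalue

In this section $U$ is an arbitrary $m$-dimensional subspace of $\mathbb R^n$ and $L:=4\log(2n)$. The symbol $\Lambda$ denotes quantities bounded by $L^C$, which may change from line to line.

We seek a binary subspace of dimension exactly $m$ on which $P_U$ is bounded below by $1/\Lambda$. When $U$ has small leverages, we construct a suitable real subspace and round it. We then show that the leverages can be made small by a first group of zero–one vectors, each of which accounts for one dimension of $U$.

### 3.1. Stable families

For $K\ge1$, call a family $(Y_j)$ of subspaces *$K$-stable for $U$* if

$$\sum_j\|y_j\|\le K\Big\|P_U\sum_jy_j\Big\|\qquad\text{for all }y_j\in Y_j.$$

Its *residual* is $U':=U\cap(\sum_jY_j)^\perp$, which has dimension $m-\sum_j\dim Y_j$. Replacing several members by their sum preserves stability.

**Lemma 3.1.** *If $(Y_j)$ is $K$-stable for $U$ and $(Y'_j)$ is $K'$-stable for its residual $U'$, then the two families together are $3KK'$-stable for $U$.*

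*Proof.* Let $z=\sum y_j+\sum y'_j$. Since $P_{U'}z=P_{U'}\sum y'_j$, we have $\sum\|y'_j\|\le K'\|P_Uz\|$. Also $\sum\|y_j\|\le K(\|P_Uz\|+\sum\|y'_j\|)$. ∎

The next lemma is a block form of the maximal volume argument behind Auerbach's lemma.

**Lemma 3.2.** *Let $X_1,\dots,X_J$ be subspaces with $\max_j\|P_{X_j}u\|\ge\theta\|u\|$ for all $u\in U$, where $0<\theta\le1$. Then there are $Y_j\subseteq X_j$ of total dimension $m$ that are $(J/\theta)$-stable for $U$.*

*Proof.* Choose unit vectors $x_1,\dots,x_m\in\bigcup_jX_j$ that maximize the volume spanned by the $P_Ux_t$. The maximum is positive, since the spaces $P_UX_j$ span $U$. Assign each $x_t$ to one $X_j$ containing it, and let $Y_j$ be the span of the vectors assigned to $X_j$. By Hadamard's inequality and maximality, these vectors are orthonormal. Any other orthonormal basis of $Y_j$ gives the same volume.

Fix vectors $y_i\in Y_i$ and an index $j$ with $y_j\ne0$. We may therefore assume that $x_t=y_j/\|y_j\|$ for some $t$. Let $u\in U$ satisfy $\langle u,x_t\rangle=1$ and $\langle u,x_s\rangle=0$ for $s\ne t$. Replacing $x_t$ by $x$ multiplies the volume by $|\langle u,x\rangle|$. Thus $\|P_{X_i}u\|\le1$ for all $i$, and $\|u\|\le1/\theta$. Consequently,

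$$\|y_j\|=\Big\langle u,\sum_iy_i\Big\rangle\le\theta^{-1}\Big\|P_U\sum_iy_i\Big\|.$$

Now sum over $j$. ∎

**Lemma 3.3.** *Let $Y\subseteq\mathbb R^n$ have dimension $d\ge1$ and let $p\in Y$. Then $Y$ has an orthonormal basis $(f_t)$ such that, for all $i$ and $t$,*

$$(f_t)_i^2\le L\,\ell_i(Y)/d,\qquad0\le\langle f_t,p\rangle\le\sqrt{L/d}\,\|p\|.$$

*Proof.* Take a uniformly random orthonormal basis. For fixed $z\in Y$, the spherical cap bound gives $\mathbb P(|\langle f_t,z\rangle|>\sqrt{L/d}\,\|z\|)\le2\exp(-L/2)$. Apply it to $p$ and to the $n$ columns of $P_Y$, and note that $2n(n+1)\exp(-L/2)<1$. Finally, change the signs of the $f_t$ as needed. ∎

### 3.2. Subspaces with small leverages

Call a pair $(G,X)$ with $\{0\}\ne X\subseteq\mathbb R^G$ *admissible* if

$$\ell_i(X)\le\frac{8L\dim X}{|G|}\quad\text{for all }i,\qquad\|P_Ux\|^2\ge\frac{\|x\|^2}{2L}\quad\text{for all }x\in X.\tag{4}$$

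**Lemma 3.4.** *Let $m\ge1$ and $J:=\lceil4L^3\rceil$. There are admissible pairs $(G_j,X_j)$, $1\le j\le J$, with $\sum_j\|P_{X_j}u\|^2\ge\|u\|^2$ for all $u\in U$.*

*Proof.* Let $W\subseteq U$ have dimension $w\ge1$. Its leverages exceeding $1/(2n)$ sum to at least $w/2$ and lie in at most $L/2$ dyadic ranges. One range therefore gives a set $G$ with

$$\mu:=\sum_{i\in G}\ell_i(W)\ge w/L,\qquad\ell_i(W)\le2\mu/|G|\quad(i\in G).$$

Let $T$ be the principal submatrix of $P_W$ on $G$. Let $X$ be spanned by the eigenvectors of $T$ with eigenvalue at least $1/(2L)$. Since $T$ has rank at most $w$,

$$\dim X\ge\operatorname{tr}(P_XP_W)\ge\mu-\frac w{2L}\ge\frac\mu2\ge\frac w{2L}.$$

Moreover $P_X\preceq2LT$, so $\ell_i(X)\le4L\mu/|G|$. Hence $(G,X)$ is admissible.

Now let $\rho\succeq0$ have trace one and range in $U$. As $\sum_{w\le n}1/w\le L$, its $w$th largest eigenvalue is at least $1/(wL)$ for some $w$. Thus $\rho\succeq P_W/(wL)$ for a $w$-dimensional $W\subseteq U$, and some admissible pair has $\operatorname{tr}(\rho P_X)\ge1/(2L^2)$.

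The admissible projections form a compact set. By the minimax theorem, some distribution on admissible pairs has $\mathbb E\,P_UP_XP_U\succeq P_U/(2L^2)$. Draw $J$ independent pairs and apply Lemma 2.3 on $U$. The probability of failure is at most $n\exp(-L/4)<1$. ∎

Rounding to zero–one vectors requires a positive vector in the subspace being rounded.

**Lemma 3.5.** *Let $Y\subseteq\mathbb R^G$, $d:=\dim Y$ and $N:=|G|\ge1$. Suppose that $Y$ is $K$-stable for $U$, that $\ell_i(Y)\le Kd/N$ and $\ell_i(U)\le\eta$ for all $i$, and that $Y$ contains a vector $p\in[\frac14,\frac34]^G$. Then there is a linear map $\phi$ on $Y$ with binary range such that*

$$\|\phi y\|\le C\sqrt K\,L\|y\|,\qquad\|P_U(\phi y-y)\|\le CK^{3/2}L\sqrt\eta\,\|y\|.$$

*Proof.* Let the columns of $F$ be the basis from Lemma 3.3. Put $z:=F^{\mathrm T}p\ge0$ and $\delta:=\frac14\sqrt{N/(LK)}$, and let $\mathbf1$ be the all-ones vector in $\mathbb R^d$. The matrix

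$$Q:=p\mathbf1^{\mathrm T}+\delta F=F(\delta I+z\mathbf1^{\mathrm T})$$

has entries in $[0,1]$. We have $\mathbf1^{\mathrm T}z\ge\|z\|^2/\|z\|_\infty\ge\sqrt{d/L}\,\|z\|$. Therefore

$$(\delta I+z\mathbf1^{\mathrm T})^{-1}=\delta^{-1}\Big(I-\frac{z\mathbf1^{\mathrm T}}{\delta+\mathbf1^{\mathrm T}z}\Big)$$

has norm at most $(1+\sqrt L)/\delta$. So $Q$ has range $Y$, and $\|g\|\le8L\sqrt{K/N}\,\|Qg\|$ for all $g$.

Round the entries of $Q$ independently and without bias to $0$ or $1$, obtaining $Q+\Xi$. The rows outside $G$ stay zero. By Lemma 2.2(i) and Markov's inequality, some outcome has

$$\|\Xi\|\le C\sqrt N,\qquad\|P_U\Xi\|\le C(\sqrt{\eta N}+\sqrt d).$$

Stability gives $d\le K^2\operatorname{tr}(P_YP_U)\le K^2\eta N$. The map $\phi(Qg):=(Q+\Xi)g$ has the required properties. ∎

**Proposition 3.6.** *There is an absolute constant $C_1\ge1$ with the following property. If all leverages of $U$ are at most $L^{-C_1}$, then some binary subspace of dimension $m$ is $\Lambda$-stable for $U$.*

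*Proof.* We may assume that $m\ge1$. Take the pairs of Lemma 3.4, and put $d_j:=\dim X_j$ and $g_j:=e_{G_j}/\sqrt{|G_j|}$. Call $j$ *large* if $d_j\ge2J$. Number the large indices first, in non-decreasing order of $d_j$. The hypothesis on the leverages of $U$ is used only in Step 3.

*Step 1: positive vectors.* For each large $j$ in turn, choose $S_j\subseteq X_j$ of dimension

$$s_j:=\lfloor d_j/(2J)\rfloor\ge d_j/(4J)$$

such that $P_US_j$ is orthogonal to $g_1,\dots,g_J$ and to $P_US_i$ for all $i<j$. This is possible because there are at most $J+(J-1)s_j\le d_j-s_j$ linear conditions.

By (4) and Lemma 3.3, $S_j$ contains a unit vector $x_j$ with $\|x_j\|_\infty\le M/\sqrt{|G_j|}$, where $M:=L\sqrt{32J}$. Define

$$Y_j^0:=\{z+2M\langle z,x_j\rangle g_j:\ z\in S_j\}.$$

This space contains $x_j+2Mg_j$, a multiple of which lies in $[\frac14,\frac34]^{G_j}$.

Let $y_i\in Y_i^0$ correspond to $z_i\in S_i$. The projection of $P_U\sum_iy_i$ onto $P_US_j$ is $P_Uz_j$. Hence, by (4),

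$$\|z_j\|\le\sqrt{2L}\,\Big\|P_U\sum_iy_i\Big\|,\qquad\|y_j\|\le(1+2M)\|z_j\|.\tag{5}$$

So the family $(Y_j^0)$ is $\Lambda$-stable for $U$.

*Step 2: completion to dimension $m$.* Take an orthonormal basis of each $X_j$ with $j$ not large. This gives fewer than $2J^2$ vectors. For each such vector $x$, expand its positive and negative parts to $h:=\lceil\log(4J\sqrt n)\rceil$ binary places. We obtain

$$x=\sum_{t=1}^{2h}\alpha_tv_t+x',\qquad v_t\in\{0,1\}^n,\quad\|\alpha_tv_t\|\le1,\quad\|x'\|\le\frac1{4J}.$$

Let $u\in U$ be a unit vector. By Lemma 3.4, $\|P_{X_j}u\|\ge J^{-1/2}$ for some $j$. If $j$ is not large, one of the basis vectors has $|\langle x,u\rangle|\ge1/(\sqrt2J)$. One of its non-zero $v_t$ then has $|\langle v_t,u\rangle|\ge\|v_t\|/(8Jh)$.

Thus the large $X_j$ and all the lines $\mathbb Rv_t$, at most $\Lambda$ subspaces altogether, satisfy the hypothesis of Lemma 3.2 with $\theta\ge1/\Lambda$. Apply that lemma to the residual of $(Y_j^0)$. It yields subspaces $Y_j^1\subseteq X_j$ for the large $j$, and some binary lines. By Lemma 3.1, the $Y_j^0$, the $Y_j^1$ and these lines form a $\Lambda$-stable family for $U$ of total dimension $m$.

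*Step 3: rounding.* For large $j$, put $Y_j:=Y_j^0+Y_j^1$. By Step 2 and (5), every $y\in Y_j$ can be written as $x+\alpha g_j$ with $x\in X_j$ and $\|x\|+|\alpha|\le\Lambda\|y\|$. By (4),

$$\ell_i(Y_j)\le\Lambda d_j/|G_j|\le\Lambda\dim Y_j/|G_j|.$$

List the selected lines as further members $Y_j$. For some $K\le\Lambda$ that does not depend on $C_1$, this family is $K$-stable, and Lemma 3.5 applies to each large $j$ with $\eta=L^{-C_1}$. Let $\phi_j$ be the resulting maps, and let $\phi_j$ be the identity on the lines. Choose $C_1$ so that $CK^{3/2}L\sqrt\eta\le1/(2K)$. Then

$$\Big\|P_U\sum_j\phi_jy_j\Big\|\ge\frac1{2K}\sum_j\|y_j\|\ge\frac1\Lambda\Big\|\sum_j\phi_jy_j\Big\|.$$

So the binary subspace $\sum_j\phi_jY_j$ has dimension $m$ and is $\Lambda$-stable. ∎

### 3.3. Reducing the leverages

**Lemma 3.7.** *There is an absolute constant $C_2\ge1$ with the following property. Let $0<\eta\le\frac12$, $|G|=N\ge L\eta^{-C_2}$ and $p\in\{\frac13,\frac23\}^G$. Let $W\subseteq\mathbb R^G$ have dimension at least $\eta N/2$. Then there are vectors $v_t\in\{0,1\}^G$ such that $X:=\operatorname{span}\{v_t-p\}$ satisfies*

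$$\|P_Wx\|\ge\eta^{C_2}\|x\|\quad(x\in X),\qquad\ell_i(W\cap X^\perp)\le\eta/4\quad(i\in G).$$

*Proof.* If $v\in\{0,1\}^G$ has independent entries and mean $p$, then $\xi:=3(v-p)/\sqrt2$ has centred entries of variance one and modulus at most $2$. Put $W_{-1}:=\mathbb R^G$ and $W_0:=W$. We construct decreasing subspaces $W_s$ and write $k_s:=\dim W_s$.

Given $W_{s-1}$, let $\Xi_s$ consist of $d_s:=\lfloor\beta k_{s-1}\rfloor$ independent copies of $\xi$, where $\beta\le\frac12$ is a small absolute constant. If $k_{s-1}\ge CL$, some outcome satisfies

$$\tfrac12\sqrt{k_r}\,\|g\|\le\|P_{W_r}\Xi_sg\|\le2\sqrt{k_r}\,\|g\|\qquad(g\in\mathbb R^{d_s},\ -1\le r<s),\tag{6}$$

$$\|\Xi_s^{\mathrm T}P_{W_{s-1}}e_{\{i\}}\|^2\ge\tfrac14d_s\,\ell_i(W_{s-1})\qquad(i\in G).\tag{7}$$

For (6), apply Lemma 2.2(ii) with $t=\sqrt{k_r}/10$ on a $\frac1{10}$-net of the unit sphere. The failure probability for a given $r$ is at most $2\cdot21^{d_s}\exp(-k_r/C)$. For (7), apply the same lemma to $\Xi_s^{\mathrm T}$. The failure probability for a given $i$ is at most $2\exp(-d_s/C)$. There are at most $2n+1$ events, so the union bound succeeds for small $\beta$ and $k_{s-1}\ge CL$.

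Put $W_s:=W_{s-1}\cap(\operatorname{range}\Xi_s)^\perp$, so that $k_s\ge k_{s-1}/2$. With $E:=P_{W_{s-1}}\Xi_s$, we have $P_{W_{s-1}}-P_{W_s}\succeq EE^{\mathrm T}/\|E\|^2$. Hence (6) and (7) give

$$\ell_i(W_s)\le(1-\beta/32)\,\ell_i(W_{s-1}).$$

After $h\le C\log(1/\eta)$ steps all leverages are at most $\eta/4$. Throughout, $k_s\ge2^{-h-1}\eta N\ge CL$ if $C_2$ is large, so every step can be carried out. Let $X$ be the sum of the ranges of $\Xi_1,\dots,\Xi_h$. Then $W\cap X^\perp=W_h$.

Let $x=\sum_s\Xi_sg_s$. Since $P_{W_{s-1}}\Xi_t=0$ for $t<s$, projecting onto $W_{s-1}$ and using (6) gives

$$\|g_s\|\le\frac{2\|P_Wx\|}{\sqrt{k_h}}+4\sum_{t>s}\|g_t\|.$$

By backward induction, $\sum_s\|g_s\|\le5^h\|P_Wx\|/\sqrt{k_h}$. Using (6) with $r=-1$, we obtain

$$\|x\|\le2\cdot5^h\sqrt{N/k_h}\,\|P_Wx\|\le\eta^{-C_2}\|P_Wx\|$$

for large $C_2$. ∎

**Proposition 3.8.** *For every $U$, there is a binary subspace that is $\Lambda$-stable for $U$ and whose residual has all leverages at most $\eta:=L^{-C_1}$.*

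*Proof.* Let $G:=\{i:\ell_i(U)>\eta\}$ and $N:=|G|$. Only the indices in $G$ need attention.

Suppose first that $N<L\eta^{-C_2}$. Choose $S\subseteq G$ to maximize $\eta^{-|S|}\det(P_U)_{SS}$, the empty determinant being one. Adding an index $i$ to $S$ multiplies the determinant by $\ell_i(U\cap(\mathbb R^S)^\perp)$, so these leverages are at most $\eta$. Removing an index multiplies it by a diagonal entry of $((P_U)_{SS})^{-1}$, so this inverse has trace at most $N/\eta$. Hence $\mathbb R^S$ is $\Lambda$-stable, as required.

Now suppose that $N\ge L\eta^{-C_2}$, so that $\eta N\ge10$. For an orthogonal projection $P$, a fixed vector $z$, and a uniformly random subset $R'$ of a set $R$, we have

$$\mathbb E\|P(z+e_{R'})\|^2\ge\tfrac14\sum_{i\in R}P_{ii}.$$

Joining a fixed half of $G$ to a random subset of the other half, we find $S\subseteq G$ with $|S|\ge N/2$ and $\|P_Ue_S\|^2\ge\eta N/16$. The leverages of $U_0:=U\cap e_S^\perp$ sum over $S$ to at least $\eta N/2-1$. So there is $S'$ with $G\setminus S\subseteq S'\subseteq G$ and $\|P_{U_0}e_{S'}\|^2\ge\eta N/16$. By Lemma 3.1, the span of $e_S$ and $e_{S'}$ is $\Lambda$-stable. It contains

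$$p:=(e_S+e_{S'})/3\in\{\tfrac13,\tfrac23\}^G.$$

Let $U_1$ be its residual, and let $T$ be the principal submatrix of $P_{U_1}$ on $G$. Put $\gamma:=\eta^{C_2}$ and $\theta:=\gamma\sqrt\eta/4$. Let $W$ be spanned by the eigenvectors of $T$ with eigenvalue at least $\theta^2$. Then

$$\dim W\ge\eta N-2-\theta^2N\ge\eta N/2.$$

Take $X$ from Lemma 3.7. For $x\in X$ we have $\|P_{U_1}x\|\ge\theta\|P_Wx\|\ge\theta\gamma\|x\|$. By Lemma 3.1, $\operatorname{span}\{e_S,e_{S'}\}+X$ is $\Lambda$-stable for $U$. It is binary, being spanned by $e_S$, $e_{S'}$ and the $v_t$.

It remains to bound the leverages of the residual $U_1\cap X^\perp$. Let $y$ be a unit vector in it, and let $z$ be the restriction of $y$ to $G$. For a unit vector $w\in\mathbb R^G\cap W^\perp$ we have $\langle w,z\rangle=\langle P_{U_1}w,y\rangle\le\theta$. Hence $\|z-P_Wz\|\le\theta$. For $x\in X$ with $\|P_Wx\|=1$, it follows that

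$$\langle P_Wx,z\rangle=\langle x,P_Wz-z\rangle\le\theta/\gamma.$$

Since $W$ is the orthogonal sum of $W\cap X^\perp$ and $P_WX$, we conclude that $|y_i|\le\sqrt\eta/2+\theta/\gamma+\theta\le\sqrt\eta$ for $i\in G$. ∎

We can now combine the two cases.

**Theorem 3.9.** *There is an absolute constant $C$ such that, for $n\ge3$, every subspace $U\subseteq\mathbb R^n$ admits a binary subspace $\mathcal V$ with $\dim\mathcal V=\dim U$ and*

$$\|P_Uv\|\ge(\log n)^{-C}\|v\|\qquad\text{for all }v\in\mathcal V.$$

*Proof.* Apply Proposition 3.8 to $U$ and Proposition 3.6 to the residual. Add the two binary subspaces and use Lemma 3.1. Finally, $L\le(\log n)^C$ for $n\ge3$. ∎

**Theorem 3.10.** *There is an absolute constant $C_0$ with the following property. If $D$ is a dissimilarity on $n\ge3$ objects, $B$ has $m\ge1$ negative eigenvalues and $\kappa(D)\le(\log n)^{-C_0}$, then $\nu(D)=m$. The $m$ constants may be taken equal and positive.*

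*Proof.* Apply Theorem 3.9 to the negative eigenspace $U$, and write $\tau:=(\log n)^{-C}$. The dimensions are equal, so the adjoint map also satisfies $\|P_{\mathcal V}u\|\ge\tau\|u\|$ on $U$. If $\kappa(D)\le\tau^2$, then

$$\operatorname{gap}(U,\mathcal V)^2\le1-\tau^2<(1+\kappa(D))^{-1}.$$

Apply Lemma 2.1(i) to a zero–one basis of $\mathcal V$. ∎

## 4. An upper bound for larger ratios

A vector whose entries are subset sums of $k$ numbers lies in the span of $k$ zero–one vectors. Binary expansion uses one number for each binary place. Fewer suffice when only relative accuracy is required. The Fourier device in the next proof comes from coin weighing [12–14].

**Lemma 4.1.** *Let $r\ge p\ge3$ be integers. There are at most $Cr/\log(2r/p)$ real numbers such that every $x\in[-1,1]$ lies within $2^{-p}|x|+2^{-r}$ of one of their subset sums.*

*Proof.* Put

$$h:=\lceil\tfrac14\log(2r/p)\rceil,\quad Q:=2^h,\quad J:=\lceil r/h\rceil,\quad w:=1+\lceil(p+3)/h\rceil.$$

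Let $d$ be the least integer with $2^{d-1}\ge\max\{4^h,J/w\}$. Then $d\ge2h+1$, so at least $2^{d-1}$ subsets of $\{1,\dots,d\}$ have more than $h$ elements.

Split the positions $0,\dots,J-1$ into classes modulo $w$. Within each class, give the positions $t$ distinct subsets $\alpha_t$ of size greater than $h$, with sizes non-increasing in $t$. Write $\chi_\alpha(y):=(-1)^{\sum_{i\in\alpha}y_i}$. The class contributes the $2^d$ numbers

$$g(y):=2^{1-d}\sum_{t\text{ in the class}}Q^{-t}\chi_{\alpha_t}(y),\qquad y\in\{0,1\}^d.$$

Since $w\le3p$ and $4^h\le4\sqrt{2r/p}$, the total count is $w2^d\le4w4^h+4J\le Cr/\log(2r/p)$.

Fix a position $t$, a sign $\sigma$ and a digit $\xi\in\{0,1/Q,\dots,1-1/Q\}$. Choose $\xi2^{|\alpha_t|-1}$ patterns in $\{0,1\}^{\alpha_t}$ on which $\chi_{\alpha_t}=\sigma$. Let $f(y)=1$ if the restriction of $y$ to $\alpha_t$ is one of them, and $f(y)=0$ otherwise. The coefficients $\hat f(\alpha):=2^{-d}\sum_yf(y)\chi_\alpha(y)$ satisfy

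$$\hat f(\alpha_t)=\sigma\xi/2,\qquad|\hat f(\alpha)|\le\tfrac12,\qquad\hat f(\alpha)=0\ \text{ unless }\alpha\subseteq\alpha_t.$$

In particular, they vanish at all earlier positions of the class. The subset sum $\sum_yf(y)g(y)$ therefore differs from $\sigma\xi Q^{-t}$ by at most $\sum_{i\ge1}Q^{-t-iw}\le2Q^{-t-w}$.

Write $x\ne0$ as $\sigma\sum_{t\ge t_0}\xi_tQ^{-t}$ with such digits and $\xi_{t_0}\ne0$. Then $|x|\ge Q^{-t_0-1}$. The positions $t_0\le t<\min\{t_0+w,J\}$ lie in different classes, so their subset sums add up to a subset sum. Including the omitted digits, its error is at most

$$5Q^{-t_0-w}+Q^{-J}\le5Q^{1-w}|x|+2^{-r}\le2^{-p}|x|+2^{-r}.\qquad∎$$

From now on $a$ and $b$ are as in (3), and $\varepsilon:=(1+\kappa)^{-1/2}=2^{-b/2}$.

**Proposition 4.2.** *Let $1\le\kappa<\infty$. Every $m$-dimensional $U\subseteq\mathbb R^n$ satisfies $\operatorname{gap}(U,\mathcal V)<\varepsilon$ for some binary $\mathcal V$ of dimension at most $Cm(a+b)/\log(2+a/b)$.*

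*Proof.* Let the columns of $O$ be an orthonormal basis of $U$. Its rows $o_i$ satisfy $\|o_i\|\le1$ and $\sum_i\|o_i\|^2=m$. By Lemma 2.4, $O=\lambda F\Gamma$, where $0<\lambda\le C/\sqrt m$ and $F$ is an $n\times2m$ matrix with $|F_{it}|\le\|o_i\|/2$.

Use Lemma 4.1 with $r:=p+\lceil a/2\rceil$, where $p\ge3$ is chosen below. For $|x|\le\frac12$, put $\zeta:=2^{-p}|x|+2^{-r}$. Applied at $x\pm2\zeta$, the lemma gives one subset sum in $[x,x+4\zeta]$ and one in $[x-4\zeta,x]$. Round each entry of $F$ independently and without bias to one of its two subset sums, obtaining $\tilde F$.

Then $\tilde F-F=M\Xi$, where $\Xi$ has independent centred entries of modulus at most one, and $M$ is diagonal with

$$M_{ii}=4\cdot2^{-p}\big(\|o_i\|+\sqrt{m/n}\big).$$

We have $\|M\|\le8\cdot2^{-p}$ and $\|M\|_F\le8\cdot2^{-p}\sqrt m$. By Lemma 2.2(i), some outcome satisfies $\|O-\lambda\tilde F\Gamma\|\le C2^{-p}$. This is less than $\varepsilon$ when $p$ equals $\lceil b/2\rceil$ plus a suitable absolute constant.

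Each of the $2m$ columns of $\tilde F$ lies in the span of at most $Cr/\log(2r/p)$ zero–one vectors. Let $\mathcal V$ be the span of all of them. Since $b\ge1$, we have $r\le C(a+b)$ and $2r/p\ge2+a/(Cb)$, which gives the bound on $\dim\mathcal V$. ∎

## 5. Worst-case examples

We specify each example by a symmetric matrix $B$ with $Be=0$ and put $d_{ij}^2:=B_{ii}+B_{jj}-2B_{ij}$. Then $B=-\frac12H(D\circ D)H$. If all off-diagonal $d_{ij}^2$ lie in $[1,2]$, then $D$ is a metric.

### 5.1. Small ratios

The first example uses the standard vector that is badly approximated by zero–one vectors [9, Section 1.3].

**Proposition 5.1.** *For all large $n$, there is a metric with $m=1$, $\kappa(D)=5/\ln n$ and $\nu(D)\ge2$.*

*Proof.* Let $h:=\lfloor n/2\rfloor$. Let $z$ have the entries $\pm i^{-1/2}$, $1\le i\le h$, and one zero if $n$ is odd. Then $\|z\|^2\ge2\ln h$. Put $u:=z/\|z\|$, $\kappa:=5/\ln n$ and $B:=H-(1+\kappa)uu^{\mathrm T}$. For large $n$, all off-diagonal $d_{ij}^2$ lie in $[1,2]$.

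After complementation, a non-trivial index set has size $1\le s\le n/2$. Then $|\langle z,e_{\mathcal I}\rangle|\le2\sqrt s$ and $\|He_{\mathcal I}\|^2\ge s/2$. The squared cosine between $u$ and $He_{\mathcal I}$ is thus at most $4/\ln h$, which is less than $\kappa/(1+\kappa)$ for large $n$. Apply Lemma 2.1(ii) with $W=e^\perp$. ∎

### 5.2. Large ratios

**Proposition 5.2.** *Let $1\le m\le n-3$ and $1\le\kappa<\infty$. There is a metric with exactly $m$ negative eigenvalues, $\kappa(D)\le\kappa$ and*

$$\nu(D)\ge\frac{bm(n-3)-nm}{2n+bm}.\tag{8}$$

*In particular $\nu(D)\ge\min\{n,mb\}/24$, and $\nu(D)\ge n-3$ if $\kappa$ is sufficiently large in terms of $n$.*

*Proof.* Let $x,y\in\mathbb R^n$ be the coordinate vectors of a centred regular $n$-gon, and let $W:=\{e,x,y\}^\perp$. For an $m$-dimensional $U\subseteq W$, put

$$B:=H-(1+\kappa)P_U+M(xx^{\mathrm T}+yy^{\mathrm T}).$$

The polygon satisfies all triangle inequalities strictly, so $D$ is a metric for large $M$. On $e^\perp$, $B$ has the eigenvalue $-\kappa$ with multiplicity $m$, and its other eigenvalues are at least one.

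Let $U$ be spanned by independent standard Gaussian vectors $z_1,\dots,z_m$ in $W$. Let $k$ be the largest integer strictly below the right side of (8). We may assume that $k\ge0$. Fix a $k$-dimensional $F\subseteq W$. The variables

$$X:=\sum_t\operatorname{dist}(z_t,F)^2,\qquad Y:=\sum_t\|P_Fz_t\|^2$$

are independent chi-squared variables with $(n-3-k)m$ and $km$ degrees of freedom. If $\operatorname{gap}(U,F)\le\varepsilon$, then $\kappa X\le Y$. This has probability at most

$$\mathbb E\exp\Big(\frac{Y-\kappa X}4\Big)=2^{km/2}\Big(1+\frac\kappa2\Big)^{-(n-3-k)m/2}\le2^{(nm-bm(n-3-k))/2}<2^{-nk}.$$

There are $2^{nk}$ choices of $k$ index sets, and each corresponding $P_W\mathcal V$ lies in such an $F$. So for some $U$, Lemma 2.1(ii) excludes all of them. This proves (8).

For $b\ge8$, the numerator in (8) is at least $bmn/8$, which gives the bound $\min\{n,mb\}/24$. For $b<8$, use $\nu(D)\ge m$. Finally, the right side of (8) tends to $n-3$ as $b\to\infty$, and $\nu(D)$ is an integer. ∎

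### 5.3. Negative eigenspaces with many scales

The last example has entries of many different magnitudes. The subset sums of a few vectors cannot be dense at all of these magnitudes at once.

**Proposition 5.3.** *There is an absolute constant $C_3$ such that, if $\kappa\ge1$ and $a\ge C_3b$, some metric with exactly $m$ negative eigenvalues and $\kappa(D)=\kappa$ has $\nu(D)\ge ma/(C\log(a/b))$.*

*Proof.* Put

$$q:=\lceil500/\varepsilon\rceil,\quad T:=\Big\lfloor\frac a{8\log q}\Big\rfloor,\quad k:=\Big\lfloor\frac{bmT}{2000\log(T+1)}\Big\rfloor,\quad n_j:=m\lceil2^{a/2}\rceil q^{2j}\quad(0\le j\le T).$$

Let $n':=\sum_jn_j$, $N_j:=n_jm$ and $R^2:=1.01(T+1)N_0/3$. For large $C_3$ we have

$$T\asymp a/b,\qquad T\ge7,\qquad m\le k\le ma,\qquad4k\le n'\le4m2^{3a/4}\le n/2.$$

*Step 1: a net of coefficient matrices.* For each $V'\in\{0,1\}^{4k\times k}$ of rank $k$, equip $\mathbb R^{k\times m}$ with the norm $G\mapsto\|V'G\|_F$. The ball of radius $R$ has a net of mesh $\varepsilon R\sqrt{k/n}/200$ with at most $(600\sqrt{n/k}/\varepsilon)^{km}$ points. Let $\mathcal G$ be the union of these nets. For large $C_3$,

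$$\log|\mathcal G|\le4k^2+km\log(600\sqrt{n/k}/\varepsilon)\le Ca^2m^2\le N_0/100.$$

By Lemma 2.5, whenever $V\in\{0,1\}^{n'\times k}$ has rank $k$ and $\|VG_0\|_F\le R$, some $G\in\mathcal G$ satisfies

$$\|V(G-G_0)\|_F\le\varepsilon R/100.\tag{9}$$

*Step 2: most scales contain few subset sums.* For $G\in\mathcal G$, let $\Sigma(G)\subset\mathbb R^m$ be the set of subset sums of its rows. For $1\le j\le T$, fix a maximal $(\varepsilon\sqrt m/100)$-separated subset $\mathcal C_j(G)$ of

$$\{x\in q^j\Sigma(G):\ \|x\|\le2\sqrt m\}.$$

The sums $\sum_jq^{-j}x_j$ with $x_j\in\mathcal C_j(G)$ are distinct. Indeed, if two choices first differ at $j$, the distance between their sums is at least

$$q^{-j}\sqrt m\,\Big(\frac\varepsilon{100}-\frac4{q-1}\Big)>0.$$

Each sum is a combination of the rows of $G$ with coefficients in $\{0,\dots,T\}$. Hence

$$\prod_{j=1}^T|\mathcal C_j(G)|\le(T+1)^k\le2^{bmT/2000}.$$

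Call $j$ *poor for $G$* if $|\mathcal C_j(G)|\le2^{bm/100}$. At least $0.95T$ indices are poor for each $G$.

*Step 3: the subspace.* Fix $1\le j\le T$. Call an $n_j\times m$ matrix a *candidate* if all its rows lie in $\mathcal C_j(G)$ for some one $G\in\mathcal G$ for which $j$ is poor. There are at most $2^{bN_j/50}$ candidates.

A Euclidean ball of radius $\rho$ in $\mathbb R^N$ has volume at most $(2\pi\mathrm e\rho^2/N)^{N/2}$. A ball of radius $\varepsilon\sqrt{1.3N_j/3}$ therefore covers at most the fraction

$$(1.86\,\varepsilon^2)^{N_j/2}\le2^{-bN_j/20}$$

of the cube $[-1,1]^{n_j\times m}$. For large $C_3$, these balls around all candidates cover less than half of the cube. By Chebyshev's inequality, more than half of the cube has squared norm at most $1.01N_j/3$. We may thus choose $Z_j$ in the cube with this norm bound and outside all the balls.

Let $Z_0$ consist of $n_0/m$ stacked copies of $\sqrt{m/3}\,I_m$. Stack $Z_0,q^{-1}Z_1,\dots,q^{-T}Z_T$ into an $n'\times m$ matrix $Z$, and let $Y$ be its range. Then $\|Z\|_F\le R$ and $Z^{\mathrm T}Z\succeq(n_0/3)I$, and every row has norm at most $\sqrt m$. So $\dim Y=m$ and $\ell_i(Y)\le3\cdot2^{-a/2}$.

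*Step 4: $k$ zero–one vectors do not suffice for $Y$.* Suppose that $\operatorname{gap}(Y,\mathcal V)\le\varepsilon$ for a binary $\mathcal V$ of dimension at most $k$. Adding coordinate vectors, we may assume that $\mathcal V$ is the range of some $V\in\{0,1\}^{n'\times k}$ of rank $k$. Write $P_{\mathcal V}Z=VG_0$. By (9), some $G\in\mathcal G$ has

$$\|Z-VG\|_F^2\le(1.01\varepsilon R)^2\le1.031(T+1)\varepsilon^2N_0/3.\tag{10}$$

Let $j$ be poor for $G$, and let $V_j$ be the $j$th block of rows of $V$. In $q^jV_jG$, replace every row of norm greater than $2\sqrt m$ by zero. This does not increase the distance to $Z_j$. Next move each row to a nearest point of $\mathcal C_j(G)$. The result is a candidate, and the total movement is at most $\varepsilon\sqrt{N_j}/100$. Thus

$$\|Z_j-q^jV_jG\|_F\ge\Big(\sqrt{1.3}-\frac{\sqrt3}{100}\Big)\varepsilon\sqrt{N_j/3}\ge1.12\,\varepsilon\sqrt{N_j/3}.$$

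Since $q^{-2j}N_j=N_0$, summing over the poor indices gives $\|Z-VG\|_F^2\ge1.19T\varepsilon^2N_0/3$. This contradicts (10) for $T\ge7$.

*Step 5: the metric.* Let $U:=\{(y,-y,0):y\in Y\}\subseteq e^\perp$ and $B:=H-(1+\kappa)P_U$. For $i\ne j$,

$$2\ge d_{ij}^2\ge2-6\cdot2^{b-a/2}\ge1,$$

so $D$ is a metric with the required spectrum.

By Lemma 2.1(ii), $U$ has gap at most $\varepsilon$ from the span of $e$ and $\nu(D)$ indicator vectors. Restrict these vectors to each of the two blocks of $n'$ coordinates. An approximation of $(y,-y,0)$ with relative error $\varepsilon$ has relative error at most $\varepsilon$ on one of the blocks. So $Y$ has gap at most $\varepsilon$ from the span of $2\nu(D)+1$ zero–one vectors. By Step 4, $\nu(D)\ge k/2$, and $k\asymp ma/\log(a/b)$. ∎

**Theorem 5.4.** *For $1\le m\le n-3$ and $1\le\kappa<\infty$, with $a=\log(n/m)$ and $b=\log(1+\kappa)$,*

$$\nu(n,m,\kappa)\asymp\min\Big\{n,\ \frac{m(a+b)}{\log(2+a/b)}\Big\}.$$

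*The same holds if the maximum is taken over metrics only.*

*Proof.* The upper bound follows from Proposition 4.2, Lemma 2.1(i) and $\nu(D)\le n$. For the lower bound, use Proposition 5.2 if $a<C_3b$ and Proposition 5.3 otherwise. ∎

The description of cross-set perturbations in [6, Example 2.2] allows two disjoint sets $\mathcal I,\mathcal J$ that need not cover all objects. The matrix of such a perturbation is $\frac12(A_{\mathcal I}+A_{\mathcal J}-A_{\mathcal I\cup\mathcal J})$. Admitting these changes $\nu(D)$ by a factor of at most three, so Theorem 5.4 remains valid.

## 6. Conclusion

The number of negative eigenvalues is an immediate lower bound for the number of cross-set constants. We have shown that it is the exact answer whenever the eigenvalue ratio $\kappa$ is below a fixed negative power of $\log n$. For finite $\kappa\ge1$ and $m\le n-3$, the worst case is given by (3). Its lower bound applies to every procedure that uses only cross-set perturbations, including Algorithm 4.3 of [6] when it is so restricted.

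Our upper bounds choose the index sets and the constants together. They do not bound the total variation of the correction, and we do not claim that the constants computed run by run in [6] attain them. Two questions remain open: whether (2) holds for all $m$ with a threshold of order $1/\log n$, and the order of $\nu(n,m,\kappa)$ for $(\log n)^{-C_0}<\kappa<1$.
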